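\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Linear Rate of Nesterov's Method\\ with Arbitrary Constant Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Li and Wang recently gave an explicit linear rate for the accelerated proximal gradient method on strongly convex composite problems, valid for each constant momentum $\beta\in(0,1)$.
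We prove their theorem, with a slightly smaller constant, by a short direct argument.
Their three-branch rate is the larger of $\beta$ and the spectral radius of the method on a scalar quadratic.
One convex combination makes the characteristic polynomial of that quadratic appear in the Lyapunov inequality for a general objective.
The algorithm does not have to be reformulated, and no parameter has to be optimized.
\end{abstract}

\section{Introduction}

Consider minimizing $F=f+g$ over $\RR^n$, where $f$ is $L$-smooth and $\mu$-strongly convex with $\sigma:=\mu/L\in(0,1)$, and $g$ is a proper closed convex function.
The proximal gradient operator is
\begin{equation}\label{eq:T}
T(x):=\argmin_{z\in\RR^n}\Big\{g(z)+\langle\nabla f(x),z\rangle+\tfrac L2\|z-x\|^2\Big\}.
\end{equation}
Given $\hat x\in\RR^n$ and $\beta\in(0,1)$, Nesterov's constant momentum method starts from $x_{-1}^+=x_0^+=T(\hat x)$ and sets, for $k\ge0$,
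\begin{equation}\label{eq:alg}
x_{k+1}=x_k^++\beta(x_k^+-x_{k-1}^+),\qquad x_{k+1}^+=T(x_{k+1}).
\end{equation}
Let $\bar x$ be the minimizer of $F$.
Li and Wang \cite[Theorem 4.15]{LW} proved that
\begin{equation}\label{eq:LW}
F(x_k^+)-F(\bar x)\le \overline M_\sigma(\beta)^k\cdot\tfrac L2\|\hat x-\bar x\|^2\qquad(k\ge1),
\end{equation}
where, with $\beta^\star:=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}$ and $S:=1+\sigma-\beta(1-\sigma)$, the factor $\overline M_\sigma(\beta)\in(0,1)$ is
\begin{equation}\label{eq:M}
\overline M_\sigma(\beta):=
\begin{cases}
\frac12\big((1-\sigma)(1+\beta)+\sqrt{S^2-4\sigma}\big), & 0<\beta\le\beta^\star,\\[2pt]
\sqrt{(1-\sigma)\beta}, & \beta^\star<\beta<1-\sigma,\\[2pt]
\beta, & 1-\sigma\le\beta<1.
\end{cases}
\end{equation}
Our aim is a simple proof of \eqref{eq:LW} that also explains the formula \eqref{eq:M}.

\subsection{Notations}

The norm is Euclidean and $\Z_+=\{0,1,2,\dots\}$.
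For a differentiable function $h$, the Bregman divergence is $D_h(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$.

\subsection{Literature reviews}

At $\beta=\beta^\star$ the factor \eqref{eq:M} is the classical $1-\sqrt\sigma$ of Nesterov \cite{Nes} and, for composite problems, of Beck \cite[Theorem 10.42]{Beck}.
Liu \cite{Liu} and Brice\~no-Arias \cite{BA} give Lyapunov proofs for this value of $\beta$.

Linear convergence for other values was known before \cite{LW}, with different bounds.
Wen, Chen and Pong \cite{WCP} obtain it under an error bound when the momentum stays bounded away from $1$.
Aujol et al.\ \cite[Theorem 2]{ADLR} cover all $\beta\in(0,1)$ under quadratic growth, but under that weaker hypothesis they do not reach $1-\sqrt\sigma$.
For $g\equiv0$, Sanz-Serna and Zygalakis \cite[Theorem 3.3]{SZ} solve a matrix inequality by hand for a range of $\beta$, and obtain a factor defined by a cubic equation.

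The only earlier proof of \eqref{eq:LW} that we know is the one in \cite{LW}.
It embeds \eqref{eq:alg} in a three-sequence scheme with two parameters $(\alpha,q)$ and derives a Lyapunov inequality with an error term.
It controls that term by quadratic growth.
It then selects among the pairs $(\alpha,q)$ that realize $\beta$, by separate arguments on the two sides of $\beta^\star$.

Several of our ingredients are borrowed.
The Lyapunov function \eqref{eq:Ups} is, after a change of variables, that of \cite{LW} and \cite{SZ}.
For $\beta=\beta^\star$ and $g\equiv 0$ it appears in the same two-point form in Waldspurger's exercises \cite{Wal}.
Testing the proximal gradient inequality at a point between the iterate and the minimizer is the standard device of \cite{Beck,CP}.
The characteristic polynomial \eqref{eq:chi} is familiar from the study of quadratics; see O'Donoghue and Cand\`es \cite{OC}.

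\subsection{Our contributions}

The simplification comes from two observations.
\begin{enumerate}[label=(\roman*),nosep]
\item The convex combination \eqref{eq:key} yields the Lyapunov inequality directly on the iterates \eqref{eq:alg}.
The only parameter is the desired rate $r$, and the remainder is a multiple of the characteristic polynomial at $r$ (Lemma \ref{lem:lyap}).
This removes the third sequence, the equivalence of algorithms, the parameter $q$ and the quadratic growth step.
\item The factor \eqref{eq:M} equals $\max\{\beta,|t_1|,|t_2|\}$, where $t_1,t_2$ are the roots of that polynomial (Proposition \ref{prop:rate}).
In this form it visibly meets the hypotheses of Lemma \ref{lem:lyap} on all three branches at once.
This removes the optimization over parameters.
\end{enumerate}

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelim} fixes the setting, Section \ref{sec:aux} proves the Lyapunov inequality, and Section \ref{sec:main} deduces the theorem.
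Section \ref{sec:ext}, which the theorem does not use, extends the argument to varying momentum and to a strictly smaller factor.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and the overall setup}

The following hypotheses are those of \cite[Theorem 4.15]{LW}, and they remain in force throughout.

\begin{assumption}[Standing hypotheses]\label{ass}
We have $0<\mu<L$ and $\beta\in(0,1)$.
The function $g:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed and convex.
The function $f:\RR^n\to\RR$ is differentiable, and for all $x,z\in\RR^n$,
\[
\tfrac\mu2\|z-x\|^2\le D_f(z,x)\le\tfrac L2\|z-x\|^2 .
\]
\end{assumption}

The proof of the theorem quotes only one result.

\begin{fact}[{Strongly convex minimization \cite[Theorem 5.25]{Beck}}]\label{fact}
Let $\varphi$ be proper and closed, with $\varphi-\frac\theta2\|\cdot\|^2$ convex for some $\theta>0$.
Then $\varphi$ has a unique minimizer $p$, and $\varphi(p)+\frac\theta2\|p-z\|^2\le\varphi(z)$ for all $z$.
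\end{fact}

By Assumption \ref{ass}, $F-\frac\mu2\|\cdot\|^2$ is convex, so $\bar x$ exists and is unique.
Replacing $f$ by $f(\bar x+\cdot)/L$ and $g$ by $(g(\bar x+\cdot)-F(\bar x))/L$ only translates the iterates.
In all proofs we may therefore assume
\begin{equation}\label{eq:norm}
L=1,\qquad \mu=\sigma,\qquad \bar x=0,\qquad F(0)=0 .
\end{equation}
Convexity of $F-\frac\sigma2\|\cdot\|^2$ on the segment from $0$ to $u$ then reads
\begin{equation}\label{eq:sc}
F(ru)\le rF(u)-\tfrac{\sigma r(1-r)}2\|u\|^2\qquad(0<r<1).
\end{equation}

\subsection{The characteristic polynomial}

We use the following polynomial in both of its forms:
\begin{equation}\label{eq:chi}
\begin{aligned}
\chi_\beta(t)&:=t^2-(1-\sigma)(1+\beta)t+(1-\sigma)\beta\\
&\phantom{:}=\sigma t^2-(1-\sigma)(1-t)(t-\beta).
\end{aligned}
\end{equation}
It is the characteristic polynomial of \eqref{eq:alg} when $f=\frac\mu2\|\cdot\|^2$ and $g\equiv0$, since then $T(x)=(1-\sigma)x$.

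\section{Auxiliary Results}\label{sec:aux}

The first lemma is standard \cite[Theorem 10.16]{Beck}. We include its proof for completeness.

\begin{lemma}[The proximal gradient inequality]\label{lem:pg}
Assume \eqref{eq:norm}. For all $x,z\in\RR^n$, the point $x^+:=T(x)$ satisfies
\[
F(x^+)+\tfrac12\|x^+-z\|^2\le F(z)+\tfrac{1-\sigma}2\|x-z\|^2 .
\]
\end{lemma}

\begin{proof}
Put $h:=\frac12\|\cdot\|^2-f$.
The function minimized in \eqref{eq:T} is $F+D_h(\cdot,x)$ up to a constant, so Fact \ref{fact} with $\theta=1$ gives
\begin{equation}\label{eq:three}
F(x^+)+D_h(x^+,x)+\tfrac12\|x^+-z\|^2\le F(z)+D_h(z,x).
\end{equation}
By Assumption \ref{ass}, $0\le D_h(\cdot,x)\le\frac{1-\sigma}2\|\cdot-x\|^2$.
\end{proof}

For $r\in(0,1)$ and $k\in\Z_+$ define
\begin{equation}\label{eq:Ups}
\Upsilon_k:=F(x_k^+)+\tfrac12\|x_k^+-rx_{k-1}^+\|^2 .
\end{equation}

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
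Assume \eqref{eq:norm}, and let $r\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
\beta\le r,\qquad (1-\sigma)\beta\le r^2,\qquad \chi_\beta(r)\ge0 .
\end{equation}
Then the iterates \eqref{eq:alg} satisfy $\Upsilon_{k+1}\le r\Upsilon_k$ for all $k\in\Z_+$.
\end{lemma}

\begin{proof}
Write $u:=x_k^+$ and $w:=x_k^+-rx_{k-1}^+$. Then
\begin{equation}\label{eq:key}
x_{k+1}-ru=\tfrac\beta r\,w+\big(1-\tfrac\beta r\big)\,(1-r)u,
\end{equation}
because both sides equal $(1+\beta-r)x_k^+-\beta x_{k-1}^+$.
Since $\beta\le r$, this is a convex combination of $w$ and $(1-r)u$. Hence
\begin{align*}
\Upsilon_{k+1}
&\underset{(1)}{\le} F(ru)+\frac{1-\sigma}2\|x_{k+1}-ru\|^2\\
&\underset{(2)}{\le} rF(u)-\frac{\sigma r(1-r)}2\|u\|^2
+\frac{1-\sigma}{2r}\Big(\beta\|w\|^2+(r-\beta)(1-r)^2\|u\|^2\Big)\\
&\underset{(3)}{=} rF(u)+\frac{(1-\sigma)\beta}{2r}\|w\|^2-\frac{1-r}{2r}\,\chi_\beta(r)\|u\|^2\\
&\underset{(4)}{\le} rF(u)+\frac r2\|w\|^2=r\Upsilon_k .
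\end{align*}
Step (1) is Lemma \ref{lem:pg} with $x=x_{k+1}$ and $z=ru$.
Step (2) uses \eqref{eq:sc} and applies the convexity of $\|\cdot\|^2$ to \eqref{eq:key}.
Step (3) is the second form of \eqref{eq:chi}, and step (4) is \eqref{eq:cond}.
\end{proof}

\section{Main Results}\label{sec:main}

It remains to recognize \eqref{eq:M} as an instance of the quadratic formula.

\begin{proposition}[The rate in terms of the roots]\label{prop:rate}
Let $t_1,t_2\in\mathbb C$ be the roots of $\chi_\beta$. Then
\[
\overline M_\sigma(\beta)=\max\{\beta,|t_1|,|t_2|\}\in(0,1).
\]
\end{proposition}

\begin{proof}
The discriminant of $\chi_\beta$ is
$(1-\sigma)\big((1-\beta)^2-\sigma(1+\beta)^2\big)=S^2-4\sigma$,
so the roots are real exactly when $\beta\le\beta^\star$.
Real roots lie in $(\beta,1)$, because the second form of \eqref{eq:chi} is positive at every other real $t$.
The maximum is then the larger root, which is the first line of \eqref{eq:M}.
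Nonreal roots both have modulus $\sqrt{(1-\sigma)\beta}<1$, which exceeds $\beta$ exactly when $\beta<1-\sigma$.
This gives the other two lines.
\end{proof}

The next theorem is \eqref{eq:LW} with $L-\mu$ in place of $L$.

\begin{theorem}[Linear convergence for every $\beta\in(0,1)$]\label{thm}
Under Assumption \ref{ass}, let $\hat x\in\RR^n$ and run \eqref{eq:alg} from $x_{-1}^+=x_0^+=T(\hat x)$.
Then $\overline M_\sigma(\beta)\in(0,1)$, and for all $k\in\Z_+$,
\begin{equation}\label{eq:main}
F(x_k^+)-F(\bar x)\le\overline M_\sigma(\beta)^k\cdot\frac{L-\mu}2\|\hat x-\bar x\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:norm} and take $r:=\overline M_\sigma(\beta)$.
By Proposition \ref{prop:rate} we have $\beta\le r<1$ and $r^2\ge|t_1t_2|=(1-\sigma)\beta$.
Also $\chi_\beta(r)\ge0$, since $\chi_\beta$ is monic and has no real root larger than $r$.
Thus Lemma \ref{lem:lyap} gives $F(x_k^+)\le\Upsilon_k\le r^k\Upsilon_0$.
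Finally, Lemma \ref{lem:pg} with $x=\hat x$ and $z=0$ gives
\[
\Upsilon_0=F(x_0^+)+\tfrac{(1-r)^2}2\|x_0^+\|^2\le F(x_0^+)+\tfrac12\|x_0^+\|^2\le\tfrac{1-\sigma}2\|\hat x\|^2 .\qedhere
\]
\end{proof}

\section{Two Extensions}\label{sec:ext}

The function \eqref{eq:Ups} does not involve $\beta$, so the momentum may change at each step, even adaptively.

\begin{corollary}[Varying momentum]
Suppose that step $k$ of \eqref{eq:alg} uses an arbitrary $\beta_k\in[a,b]\subset(0,1)$.
Then \eqref{eq:main} holds with the factor $r:=\max\{\overline M_\sigma(a),\overline M_\sigma(b)\}$.
\end{corollary}

\begin{proof}
The verification of \eqref{eq:cond} in Theorem \ref{thm} applies to any $r\in[\overline M_\sigma(\beta),1)$.
So \eqref{eq:cond} holds at $\beta=a$ and at $\beta=b$.
Its three inequalities are affine in $\beta$, hence they hold at each $\beta_k$.
The proof of Lemma \ref{lem:lyap} involves one step only, and the bound on $\Upsilon_0$ is unchanged.
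\end{proof}

Keeping the term $D_h(x^+,x)$ in \eqref{eq:three} lowers the factor for every $\beta$.
A related result for $g\equiv0$ is due to Barr\'e, Taylor and d'Aspremont \cite{BTA}, who obtain the factor $1-\sigma$ for any momentum in $[0,1]$.

\begin{proposition}[A strictly smaller factor]\label{prop:better}
Write $M:=\overline M_\sigma(\beta)$. Then \eqref{eq:main} holds with $M$ replaced by
\[
M':=\begin{cases}
(1-\sigma)\max\{M,\beta/M\}, & \beta<\beta^\star,\\
(1-\sigma)\sqrt\beta, & \beta\ge\beta^\star,
\end{cases}
\]
and $M'<M$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:norm} and use the notation of Lemma \ref{lem:pg} and its proof.
Since $x^+$ minimizes $F+D_h(\cdot,x)$, the vector $s:=\nabla h(x)-\nabla h(x^+)$ lies in $\partial F(x^+)$.
Strong convexity gives
\[
F(x^+)\le\langle s,x^+\rangle-\tfrac\sigma2\|x^+\|^2\le\tfrac1{2\sigma}\|s\|^2 .
\]
As $h$ is convex and $(1-\sigma)$-smooth, $D_h(x^+,x)\ge\frac1{2(1-\sigma)}\|s\|^2$ by \cite[Theorem 2.1.5]{Nes}.
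Hence $D_h(x^+,x)\ge\frac\sigma{1-\sigma}F(x^+)$.
By \eqref{eq:three}, Lemma \ref{lem:pg} remains true with $F(x^+)/(1-\sigma)$ in place of $F(x^+)$.

Take $r:=M$ if $\beta<\beta^\star$, and $r:=\sqrt\beta$ otherwise.
In both cases $\beta\le r<1$ and $\chi_\beta(r)\ge0$; in the second case this is because the discriminant is nonpositive.
Put $\Psi_k:=F(x_k^+)/(1-\sigma)+\frac12\|x_k^+-rx_{k-1}^+\|^2$.
Steps (1)--(3) of Lemma \ref{lem:lyap}, together with $F\ge0$, now give
\[
\Psi_{k+1}\le rF(u)+\frac{(1-\sigma)\beta}{2r}\|w\|^2\le(1-\sigma)\max\{r,\beta/r\}\,\Psi_k=M'\Psi_k .
\]
Moreover $F(x_k^+)\le\Psi_k$, and the strengthened Lemma \ref{lem:pg} at $x=\hat x$, $z=0$ gives $\Psi_0\le\frac{1-\sigma}2\|\hat x\|^2$.
This proves the bound.

If $\beta<\beta^\star$, then $(1-\sigma)\beta/M$ is the smaller of two distinct roots of $\chi_\beta$, so $M'<M$.
Otherwise $M'<\sqrt{(1-\sigma)\beta}\le M$.
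\end{proof}

\section{Conclusion and Future Works}

The rate of Li and Wang follows from one proximal gradient inequality and two convexity inequalities per step.
Its three branches record which is largest: a real root of $\chi_\beta$, the modulus of a nonreal root, or $\beta$ itself.
Proposition \ref{prop:better} shows that this rate is not the exact worst case for any $\beta$, and we do not claim that $M'$ is exact either.
Pokutta and Stellato \cite{PS} determine the exact asymptotic rate of Nesterov's method with its standard parameters.
It would be interesting to know it for composite problems and all $\beta$.

\begin{thebibliography}{99}

\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere and A. Rondepierre, \emph{Heavy ball momentum for non-strongly convex optimization}, arXiv:2403.06930, 2024.

\bibitem{BTA} M. Barr\'e, A. Taylor and A. d'Aspremont, \emph{Complexity guarantees for Polyak steps with momentum}, Conference on Learning Theory, 2020; arXiv:2002.00915.

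\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.

\bibitem{BA} L. M. Brice\~no-Arias, \emph{Lyapunov analysis for FISTA under strong convexity}, arXiv:2506.11785, 2025.

\bibitem{CP} A. Chambolle and T. Pock, \emph{An introduction to continuous optimization for imaging}, Acta Numerica 25 (2016), 161--319.

\bibitem{LW} H. Li and X. Wang, \emph{Linear convergence of Nesterov's acceleration for all momentum parameter}, arXiv:2611.10205, 2026.

\bibitem{Liu} J. Liu, \emph{A concise Lyapunov analysis of Nesterov's accelerated gradient method}, arXiv:2502.17373, 2025.

\bibitem{Nes} Y. Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.

\bibitem{OC} B. O'Donoghue and E. Cand\`es, \emph{Adaptive restart for accelerated gradient schemes}, Found. Comput. Math. 15 (2015), 715--732.

\bibitem{PS} S. Pokutta and B. Stellato, \emph{The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization}, arXiv:2610.15125, 2026.

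\bibitem{SZ} J. M. Sanz-Serna and K. C. Zygalakis, \emph{The connections between Lyapunov functions for some optimization algorithms and differential equations}, arXiv:2009.00673, version of January 2021.

\bibitem{Wal} I. Waldspurger, \emph{Gradient descent with momentum: exercises}, course notes, CEREMADE, Universit\'e Paris Dauphine, December 2022.

\bibitem{WCP} B. Wen, X. Chen and T. K. Pong, \emph{Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems}, SIAM J. Optim. 27 (2017), 124--145.

\end{thebibliography}

\end{document}
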